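# Gradient Scarcity Throughout Training in Bilevel Graph Learning

Claude

*Autonomous unpublished manuscript*

**Résumé** – Avec la régularisation laplacienne, l'hypergradient d'une arête décroît exponentiellement avec sa distance aux nœuds étiquetés. Le taux connu dépend du conditionnement du graphe courant, que l'apprentissage peut dégrader arbitrairement. Nous établissons une borne valable à chaque itération, dont le taux ne dépend que du graphe initial. L'exposant perd un terme proportionnel, à des logarithmes près, à la longueur de la trajectoire. Ce terme est optimal à une constante près.

**Abstract** – When edge weights are learned by bilevel optimization with Laplacian regularization, Ghanem, Vaiter and Keriven showed that hypergradients decay exponentially with the distance to the labels. Their rate depends on the conditioning of the current graph, which training can degrade arbitrarily. We prove a bound that holds at every outer iteration, with a rate determined by the initial graph alone. The exponent loses a term proportional, up to logarithms, to the Euclidean length of the trajectory. This term, logarithms included, is optimal up to a constant factor. For gradient descent, supervision travels at most about $\sqrt{T/\mu}$ hops in training time $T$, where $1/\mu$ is the initial condition number, and it does travel this far on some graphs of bounded degree.

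## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole graph. The result depends on the edge weights, which are therefore often learned. Let $\mathcal G=(V,E)$ be a connected undirected graph on $n$ nodes. Labels $y_v$ are given on two nonempty sets $V_{tr}$ and $V_{out}$, and $y_\infty$ is their largest absolute value. In *edge refinement*, each edge carries a weight $A_e>0$. The Laplacian is $L(A)=\sum_eA_eb_eb_e^\top$, where $b_e=\mathbf 1_v-\mathbf 1_{v'}$ for $e=\{v,v'\}$. The inner problem is

$$Y(A)=\arg\min_Y\ \frac1{|V_{tr}|}\sum_{v\in V_{tr}}(Y_v-y_v)^2+\frac{\lambda}{|E|}Y^\top L(A)Y, \tag{1}$$

with $\lambda>0$, and the weights are trained on the outer loss

$$F_{out}(A)=\frac1{|V_{out}|}\sum_{v\in V_{out}}(Y(A)_v-y_v)^2 . \tag{2}$$

The *hypergradient* of $e$ is $g_e=\partial F_{out}/\partial A_e$. Distances are counted in hops, and an edge is identified with its pair of endpoints. We write $q$ and $k$ for the distances from $e$ to $V_{tr}$ and $V_{out}$.

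Let $S_{in}$ and $S_{out}$ be the coordinate projections on $V_{tr}$ and $V_{out}$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of the positive definite matrix $B(A)=S_{in}/|V_{tr}|+\lambda L(A)/|E|$, and let $\mu=\mu_{\min}/\mu_{\max}$. Ghanem, Vaiter and Keriven [6, Theorem 4.1] proved the following form of *gradient scarcity*:

$$|g_e(A)|\lesssim\lambda\frac{\sqrt{|V_{out}|}+\mu_{\min}\sqrt{|V_{tr}||V_{out}|}}{\mu_{\min}^3|V_{tr}||E|}\,y_\infty^2\,(1-\mu)^{q+k}. \tag{3}$$

This bound describes a single iterate, so it does not tell us whether remote edges are eventually learned. Refinement is meant to suppress bad edges. If the weighted degree of just one node outside $V_{tr}$ falls to $a$, then $\mu_{\min}\le\lambda a/|E|$, and as $a\to0$ the bound becomes void on the entire graph. Nor can one simply keep the initial value of $\mu$, because the edges that have been trained may pass the supervision on to their neighbors.

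**Remark:** as in (3), we work with the square loss and exact hypergradients. The sets $V_{tr}$ and $V_{out}$ may overlap.

**Contribution:** we extend (3) to the whole outer optimization, with no assumption on the conditioning of the learned graphs. Along a gradient-driven trajectory of length $\Lambda$, we prove that

$$|g_e|\lesssim C_0\exp\Big(-(2-\delta)\sqrt\mu\,(q+k)+C\Lambda\sqrt{\beta\Gamma}\Big)$$

on every edge that retains half of its initial weight, and that all remote edges do retain it. Here $\delta\in(0,1]$ is arbitrary, $\mu$ and $C_0$ are evaluated at the initial graph, and $\beta,\Gamma$ are logarithmic factors (Theorem 3.1). For gradient descent, $\Lambda=O(\sqrt T)$ (Corollary 4.1). We then show that the term $\Lambda\sqrt{\beta\Gamma}$ is optimal, and that gradient descent can remove in $O(\mu k^2)$ iterations an edge whose initial hypergradient is exponentially small in $\sqrt\mu\,k$ (Theorem 5.1).

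## 2 Related work

Franceschi et al. [5] cast graph learning as a bilevel problem. Fatemi et al. [4] identified the lack of supervision on remote edges when a graph and a graph neural network are trained jointly. The closest work to ours is [6], which treats the bilevel setting. For message-passing networks, it shows that remote hypergradients vanish whatever the weights, so that result does persist during training. For the Laplacian model, it gives (3). Recent experiments measure how much of the bilevel gain is due to the learned graph [8], and observe localized updates in trained resistor networks [7].

For a fixed matrix, decay of the inverse at a rate of about $2\sqrt\mu$ is due to Demko, Moss and Smith [3]. We use their argument and claim no novelty for that rate. Related sensitivity bounds hold for network optimization [1, 12] and for graph-structured nonlinear programs [13]. Their rates depend on conditioning over the whole family of perturbed problems, which we do not control here.

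Ortner, Thomas and Chen [11] showed, for tight binding models, that local defects mainly affect the prefactor of a resolvent bound. Like them, we split a perturbation into a small part and a part of low rank. We also use exponential weights in the tradition of Combes and Thomas [2]. Our estimate is uniform in the eigenvalues created by the defects, and we use the training dynamics to confine the defects themselves. The conclusion is analogous to a Lieb–Robinson propagation bound [10]. We know of no earlier bound of this kind for Laplacian graph learning.

## 3 Hypergradient scarcity along the outer trajectory

Consider weights $A^0,\dots,A^\tau\in(0,\infty)^E$. Put $x_e^t=A_e^t/A_e^0$ and $a_0=\min_eA_e^0$. The *length* of the trajectory is $\sum_{t<\tau}\|x^{t+1}-x^t\|$, where $\|\cdot\|$ is the Euclidean norm. We call the trajectory *$H$-driven* if, for all $e$ and $t\ge1$,

$$|x_e^t-1|\le H\max_{t'<t}|g_e(A^{t'})| . \tag{4}$$

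Gradient descent with step sizes summing to $T$ satisfies (4) with $H=T/a_0$, with or without clipping or projection on a box containing $A^0$. So does Adam [9] with stabilizer $\epsilon$, for $H=T/(a_0\epsilon)$, because its first moment is an average of past gradients.

From now on, **$\mu_{\min}$ and $\mu$ refer to the initial graph $A^0$**. Define

$$m=\frac{|E|\mu_{\min}}{\lambda},\qquad C_0=\frac{\lambda y_\infty^2}{\mu_{\min}^2|E|\sqrt{|V_{tr}||V_{out}|}},\qquad K=\frac3\mu+\frac m{a_0},$$

$$\beta=\log K,\qquad \Gamma=\log\big(K(1+\Lambda)(1+HC_0)\big).$$

Note that $\Gamma\ge\beta>1$.

**Theorem 3.1.** *For each $\delta\in(0,1]$ there is a constant $C$, depending only on $\delta$, such that the following holds for every $H$-driven trajectory of length at most $\Lambda$ and every edge $e$.*

*(i) If $\sqrt\mu\max(q,k)>C(\Gamma+\Lambda\sqrt{\beta\Gamma})$, then $|x_e^t-1|\le\delta/8$ for all $t\le\tau$.*

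*(ii) At every iteration $t$ with $x_e^t\ge1/2$,*

$$|g_e(A^t)|\le64\,C_0\exp\Big(-(2-\delta)\sqrt\mu\,(q+k)+C\Lambda\sqrt{\beta\Gamma}\Big).$$

The case $\tau=\Lambda=0$ implies (3) whenever at most half of the nodes are training nodes. Indeed, $C_0$ is at most the prefactor in (3). Testing $B$ on the constant vector and on a training node gives $\mu\le|V_{tr}|/n\le1/2$, and then $\exp(-\sqrt\mu)\le1-\mu$.

The proof shows that a remote edge can move only after many edges near it have moved. Advancing further therefore takes successive stages, each of which uses up some length. In this section, constants hidden in $\lesssim$ depend only on $\delta$.

### 3.1 The response to one edge

Let $\kappa=|E|/(\lambda|V_{tr}|)$ and $M(A)=L(A)+\kappa S_{in}$. The spectrum of $M(A^0)$ lies in $[m,m/\mu]$.

Fix weights $A$ and an edge $e$, and write $M=M(A)$. Put $\phi=mM^{-1}b_e$, and let $U_j$ be the set of nodes at distance at least $j$ from $e$. We have $Y=\kappa M^{-1}S_{in}y$, so $\partial Y/\partial A_e=-\langle b_e,Y\rangle M^{-1}b_e$. With $r=2S_{out}(Y-y)/|V_{out}|$, this gives

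$$g_e=-\langle b_e,M^{-1}r\rangle\langle b_e,Y\rangle=-\frac{\kappa}{m^2}\langle\phi,r\rangle\langle\phi,S_{in}y\rangle . \tag{5}$$

Clipping $Y$ to $[-y_\infty,y_\infty]$ does not increase the objective in (1), so $\|Y\|_\infty\le y_\infty$. Hence $\|r\|\le4y_\infty/\sqrt{|V_{out}|}$, and the Cauchy–Schwarz inequality yields

$$|g_e|\le4C_0\,\|\phi_{U_q}\|\,\|\phi_{U_k}\| . \tag{6}$$

We need two classical facts. The first is the maximum principle, which holds however badly $M$ is conditioned.

**Lemma 3.2.** *Suppose that $M\psi$ vanishes outside a nonempty set $U$. The maximum of $|\psi|$ over the nodes at distance at least $j$ from $U$, if there are any, is attained at distance exactly $j$. Moreover, $\|M^{-1}b_e\|_\infty\le1/A_e$.*

*Proof.* Take a maximizer $v$ closest to $U$, and assume without loss of generality that $\psi_v\ge0$. If its distance exceeds $j$, then

$$0=(M\psi)_v=\sum_{v'\sim v}A_{vv'}(\psi_v-\psi_{v'})+\kappa(S_{in})_{vv}\psi_v$$

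is a sum of nonnegative terms. Every neighbor of $v$ is then a maximizer, which contradicts the choice of $v$.

Taking $U=\{v\}$ and $j=0$ gives $|(M^{-1})_{v'v}|\le(M^{-1})_{vv}$. So for $e=\{v,v'\}$ and $\psi=M^{-1}b_e$, we have $\psi_v\ge0\ge\psi_{v'}$. Taking $U=e$ gives $\|\psi\|_\infty\le\psi_v-\psi_{v'}$. Finally, $A_e(\psi_v-\psi_{v'})^2\le\psi^\top M\psi=\psi_v-\psi_{v'}$. □

**Lemma 3.3** (after [3]). *Let $\bar M$ be symmetric, with off-diagonal entries supported on $E$ and spectrum in $[\alpha,\alpha']$, where $0<\alpha<\alpha'$. If $U,U'$ are at distance $j$, the block $(\bar M^{-1})_{U,U'}$ has operator norm at most $\frac2\alpha\exp(-2j\sqrt{\alpha/\alpha'})$.*

*Proof.* Let $s=\sqrt{\alpha/\alpha'}$. The Chebyshev polynomial $p$ of degree $j$ for $[\alpha,\alpha']$, normalized by $p(0)=1$, satisfies $|p|\le2(\frac{1-s}{1+s})^j\le2\exp(-2js)$ on that interval. The matrix $\bar M^{-1}-\bar M^{-1}p(\bar M)$ is a polynomial in $\bar M$ of degree less than $j$, so its $(U,U')$ block vanishes. □

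### 3.2 Decay in the presence of altered edges

In this subsection, $x_f=A_f/A_f^0$ and $\xi_f=|x_f-1|$. We assume that $\|\xi\|\le\Lambda$ and $x_e\ge1/2$. Set

$$\gamma=(2-\delta)\sqrt\mu,\qquad\omega=\delta\sqrt\mu/2 .$$

Call an edge $f$ *altered* if $\xi_f>\delta/4$, and let $\mathcal F$ be the set of altered edges. Let $d_f$ be the distance from $f$ to $e$, and put $\nu_f=10K\xi_f$. Since $\xi_f\le4\xi_f^2/\delta$ on $\mathcal F$,

$$\sum_{f\in\mathcal F}\nu_f\le\frac{40K\Lambda^2}{\delta},\qquad Q:=4+3K\sum_{f\in\mathcal F}\nu_f\le\bar Q:=\frac{120K^2(1+\Lambda)^2}{\delta}. \tag{7}$$

Call an integer $j\ge1$ *clear* if $\sum_{f\in\mathcal F}\nu_f\mathrm e^{-\omega|j-d_f|}\le1/2$, and *blocked* otherwise. Let $z(j)$ be the number of clear integers in $\{1,\dots,j\}$.

**Lemma 3.4.** *We have $|g_e(A)|\le4C_0Q^2\,\mathrm e^{-\gamma(z(q)+z(k))}$.*

*Proof.* Let $\bar M$ be obtained from $M$ by resetting the altered edges to their initial weights. Then

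$$(1-\delta/4)M(A^0)\preceq\bar M\preceq(1+\delta/4)M(A^0).$$

Lemma 3.3 applies with $\alpha\ge3m/4$ and $2\sqrt{\alpha/\alpha'}\ge2(1-\delta/4)\sqrt\mu=\gamma+\omega$. As $\|b_f\|=\sqrt2$, every edge $f$ and node set $U$ satisfy

$$\|(m\bar M^{-1}b_f)_U\|\le4\,\mathrm e^{-(\gamma+\omega)\operatorname{dist}(U,f)} . \tag{8}$$

The equation $M\phi=mb_e$ can be rewritten as

$$\phi=m\bar M^{-1}b_e+\sum_{f\in\mathcal F}\frac{A_f^0-A_f}{m}\langle b_f,\phi\rangle\;m\bar M^{-1}b_f . \tag{9}$$

Let $u_j=\max_{U_j}|\phi|$, with $u_j=0$ if $U_j$ is empty. From $A_f^0b_fb_f^\top\preceq M(A^0)$ we get $A_f^0\le m/(2\mu)$. The coefficient of $m\bar M^{-1}b_f$ in the sum is therefore at most $\xi_fu_{d_f}/\mu$ in absolute value.

By Lemma 3.2, $u_j$ is attained at a node at distance $j$ from $e$. That node is at distance at least $|j-d_f|-1$ from $f$. Likewise, $U_j$ is at distance at least $(j-d_f)_+-1$ from $f$. Since $4\mathrm e^{\gamma+\omega}\xi_f/\mu\le30\xi_f/\mu\le\nu_f$, (8) and (9) give

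$$u_j\le4\mathrm e^{-\gamma j}+\sum_{f\in\mathcal F}\nu_f\,\mathrm e^{-(\gamma+\omega)|j-d_f|}u_{d_f}, \tag{10}$$

$$\|\phi_{U_j}\|\le4\mathrm e^{-\gamma j}+\sum_{f\in\mathcal F}\nu_f\,\mathrm e^{-\gamma(j-d_f)_+}u_{d_f}. \tag{11}$$

Let $\Sigma=\max_{j\ge0}u_j\mathrm e^{\gamma z(j)}$, and let $j$ be the least maximizer. If $j=0$, Lemma 3.2 gives $\Sigma\le m/A_e\le2K$. If $j\ge1$, then $j$ is clear, since otherwise $z(j-1)=z(j)$ and $u_{j-1}\ge u_j$. Multiply (10) by $\mathrm e^{\gamma z(j)}$, and use $z(j)\le j$ and $z(j)-z(d_f)\le|j-d_f|$. This gives $\Sigma\le4+\Sigma/2$. As $K\ge3$, we have $\Sigma\le3K$ in both cases.

Now insert $u_{d_f}\le3K\mathrm e^{-\gamma z(d_f)}$ in (11), and use $z(d_f)+(j-d_f)_+\ge z(j)$. We obtain $\|\phi_{U_j}\|\le Q\mathrm e^{-\gamma z(j)}$ for every $j$, and (6) concludes. □

The next lemma limits the number of blocked integers.

**Lemma 3.5.** *For $\mathcal F'\subseteq\mathcal F$, the number of integers $j$ with $\sum_{f\in\mathcal F'}\nu_f\mathrm e^{-\omega|j-d_f|}>1/4$ is at most*

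$$\frac{1400\,\beta}{\delta^2\omega}\sum_{f\in\mathcal F'}\xi_f^2 .$$

*Proof.* Let $p=1/\beta<1$. By subadditivity of $s\mapsto s^p$, each such $j$ satisfies

$$1<\sum_{f\in\mathcal F'}(4\nu_f)^p\,\mathrm e^{-p\omega|j-d_f|}.$$

Since $K^p=\mathrm e$ and $4\xi_f/\delta>1$, we have $(4\nu_f)^p\le10\mathrm e\,(4\xi_f/\delta)^2$. Sum over $j$, using $\sum_{j\in\mathbb Z}\mathrm e^{-p\omega|j|}\le1+2\beta/\omega\le3\beta/\omega$ and $480\mathrm e<1400$. □

Let $R=\lceil C_1\Gamma/\sqrt\mu\rceil$, with $C_1\ge1$ so large that

$$\frac{40K\Lambda^2}{\delta}\,\mathrm e^{-\omega R}\le\frac14,\qquad4HC_0\bar Q^2\,\mathrm e^{-\gamma R/2}\le\frac\delta8 . \tag{12}$$

Both prefactors are $\lesssim\mathrm e^{4\Gamma}$, so $C_1$ can be chosen to depend only on $\delta$. Define $\sigma>0$ by $4\sigma^2=\delta^2\omega R/(2800\beta)$. Then $\sigma\gtrsim\sqrt{\Gamma/\beta}$.

**Lemma 3.6.** *If $\max(q,k)\ge R$ and $H|g_e(A)|>\delta/8$, then the set $\mathcal F'=\{f\in\mathcal F:d_f\le2R\}$ satisfies $\sum_{f\in\mathcal F'}\xi_f^2\ge4\sigma^2$.*

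*Proof.* We have $z(q)+z(k)\ge z(R)$, so Lemma 3.4 and (12) force $z(R)<R/2$. Thus more than $R/2$ integers in $\{1,\dots,R\}$ are blocked. For each of them, the edges with $d_f>2R$ contribute at most $1/4$ to the defining sum, by (7) and (12). The edges of $\mathcal F'$ therefore contribute more than $1/4$, and Lemma 3.5 gives the claim. □

### 3.3 Proof of Theorem 3.1

Let $\Lambda_t$ be the length of the trajectory up to iteration $t$. Every iterate satisfies $\|x^t-\mathbf 1\|\le\Lambda$, as required in Section 3.2.

*Part (i).* Say that $e$ *moves* if $|x_e^t-1|>\delta/8$ for some $t$, and let $t_e\ge1$ be the first such iteration. Write $D_e$ for the value of $\max(q,k)$ at $e$. We show by induction on $t_e$ that every moving edge satisfies

$$D_e\le R+(2R+1)\Lambda_{t_e-1}/\sigma . \tag{13}$$

This is immediate if $D_e<R$, so assume $D_e\ge R$. By (4), there is $t<t_e$ with $H|g_e(A^t)|>\delta/8$, and at that iteration $x_e^t\ge7/8$. Apply Lemma 3.6 to $A^t$. It gives a nonempty set $\mathcal F'$, all of whose edges have moved by iteration $t$.

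Choose $e'\in\mathcal F'$ with $t_{e'}$ minimal, so that $t_{e'}\le t<t_e$. At iteration $t_{e'}-1$, every $f\in\mathcal F'$ had $|x_f-1|\le\delta/8$, which is less than half of $\xi_f=|x_f^t-1|$. Hence

$$\Lambda_{t_e-1}-\Lambda_{t_{e'}-1}\ge\|x^t-x^{t_{e'}-1}\|\ge\frac12\Big(\sum_{f\in\mathcal F'}\xi_f^2\Big)^{1/2}\ge\sigma .$$

Also $D_e\le D_{e'}+2R+1$, so (13) for $e'$ implies (13) for $e$.

Every moving edge thus lies within distance

$$R^*=R+(2R+1)\Lambda/\sigma\lesssim\mu^{-1/2}\big(\Gamma+\Lambda\sqrt{\beta\Gamma}\big)$$

of both $V_{tr}$ and $V_{out}$. This proves (i).

*Part (ii).* Apply Section 3.2 to $A^t$ and $e$. We bound the number $q-z(q)$ of blocked integers in $\{1,\dots,q\}$.

If $\beta\Lambda^2\le\Gamma$, Lemma 3.5 with $\mathcal F'=\mathcal F$ gives

$$\gamma(q-z(q))\lesssim\beta\Lambda^2\le\Lambda\sqrt{\beta\Gamma}.$$

Suppose instead that $\beta\Lambda^2>\Gamma$, so that $\Gamma<\Lambda\sqrt{\beta\Gamma}$. Altered edges have moved, so they satisfy $d_f\ge q-R^*-1$. By (7) and (12), every $j\le q-R^*-1-R$ is clear. Therefore

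$$\gamma(q-z(q))\le\gamma(R^*+R+2)\lesssim\Lambda\sqrt{\beta\Gamma}.$$

The same bounds hold for $k-z(k)$.

Finally, $Q=4$ if no edge is altered. Otherwise $\Lambda>\delta/4$, and (7) gives

$$\log(Q/4)\le\log(30/\delta)+2\beta+2\Lambda\lesssim\beta\Lambda\le\Lambda\sqrt{\beta\Gamma}.$$

Substituting these estimates in Lemma 3.4 proves (ii). □

## 4 Hypergradient scarcity with gradient descent

For an optimizer such as Adam, $\Lambda$ can be recorded during the run. For a descent method, it can be bounded in advance. Let $\Pi$ be the projection on a box $[a,b]^E$ containing $A^0$, where $0<a\le b\le\infty$. Consider the iteration $A^{t+1}=\Pi(A^t-\eta_tg(A^t))$ under the sufficient decrease condition

$$F_{out}(A^t)-F_{out}(A^{t+1})\ge\frac{\|A^{t+1}-A^t\|^2}{2\eta_t}, \tag{14}$$

which a backtracking line search enforces. The *training time* is $T=\sum_{t<\tau}\eta_t$.

**Corollary 4.1.** *Define $\Gamma$ with $H=T/a_0$ and $\Lambda=\sqrt{8T}\,y_\infty/a_0$, and let $\Omega=\Gamma+\Lambda\sqrt{\beta\Gamma}$. With $C$ as in Theorem 3.1, every edge with $\sqrt\mu\max(q,k)>C\Omega$ satisfies*

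$$\frac{|A_e^\tau-A_e^0|}{T}\le\max_{t\le\tau}|g_e(A^t)|\le64\,C_0\exp\big(-(2-\delta)\sqrt\mu\,(q+k)+C\Omega\big).$$

*Proof.* We have $|A_e^{t+1}-A_e^t|\le\eta_t|g_e(A^t)|$, which gives (4) and the first inequality. By the Cauchy–Schwarz inequality, (14) and $F_{out}(A^0)\le4y_\infty^2$,

$$\sum_{t<\tau}\|A^{t+1}-A^t\|\le\sqrt{2TF_{out}(A^0)}\le\sqrt{8T}\,y_\infty .$$

So the length is at most $\Lambda$. By Theorem 3.1(i), part (ii) applies to $e$ at every iteration. □

The bound does not depend on $a$ or $b$. For unit initial weights and bounded labels, the learned weights remain exponentially close to the initial ones beyond about $\sqrt{T/\mu}$ hops, up to logarithms.

## 5 Optimality of the bounds

In this section, all implicit constants are absolute.

**Theorem 5.1.** *There are constants $c>0$ and $\tau_0\ge2$ such that the following holds for every integer $h\ge1$. Each case below is realized by an instance with unit initial weights, degrees at most $5$, $y_\infty=3$, $\mu\asymp4^{-h}$ and $\beta\asymp h$. The optimizer is projected gradient descent on a box $[a,1]^E$ with $a\le1/4$, and its constant step size satisfies (14).*

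*(i) For any integer $N\ge2$, with step size $1$, an edge with $k\asymp N/\sqrt\mu$ reaches the weight $a$ within $O(N^2)=O(\mu k^2)$ iterations.*

*(ii) For any integers $W\ge1$ and $\tau_0\le\tau\le2^{Wh}$, a run of $\tau$ iterations has length at most $\Lambda=\tau\sqrt W$ and is $H$-driven with $\Gamma\asymp Wh$. An edge $e$ with $\sqrt\mu\,k\ge c(\Gamma+\Lambda\sqrt{\beta\Gamma})$ reaches the weight $a$, and at some iteration with $x_e^t\ge1/2$,*

$$|g_e(A^t)|\ge C_0\exp\Big(-\sqrt\mu\,(q+k)+c\Lambda\sqrt{\beta\Gamma}\Big).$$

The parameters $h,W,\tau$ let $\beta,\Gamma,\Lambda$ vary separately. Hence none of the three factors in $\Lambda\sqrt{\beta\Gamma}$ can be reduced in order, in either part of Theorem 3.1. Case (i) shows that Corollary 4.1 is tight up to logarithms even with unit steps.

The instance is a comb whose teeth carry increasingly useful labels. Gradient descent cuts them in order.

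### 5.1 The graph and its conditioning

Let $\ell=2^h$ and $1\le J\le h$. A *half-link* starts with a complete binary tree of depth $h$, whose $\ell$ leaves are its first end nodes. It continues with stages $s=0,\dots,J-1$. Stage $s$ attaches a path of $\ell$ edges to each of the $\ell2^{-s}$ current end nodes, and identifies the far ends in pairs to form the new end nodes. A *link* consists of two half-links glued along their final end nodes. Its terminals are the two roots, which are $2(h+J\ell)$ hops apart.

Group the nodes of a link into layers by their distance to one terminal. The edges between consecutive layers form a biregular graph, so the potential between the terminals is constant on layers. With unit weights, a tree has resistance $1-2^{-h}$ and stage $s$ has resistance $2^s$. The effective resistance of a link is thus

$$\varrho=2(2^J-2^{-h})\in[2^J,2^{J+1}].$$

Join nodes $v_0,\dots,v_N$ consecutively by links. For $j<N$, join $v_j$ to a new leaf by an edge, called *tooth $j$*. The training nodes are these leaves, with labels $j/N$, and $v_N$, with label $1+1/(\varrho N)$. Let $V_{out}=\{v_0\}$, with label $3$. Choose $\lambda$ so that $\kappa=1$, and set $a=1/(4\varrho N^2)$.

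**Lemma 5.2.** *With unit weights, $m\asymp\mu\asymp\ell^{-2}$. Consequently, $\beta\asymp h$ and $C_0\asymp\sqrt N\ell^4$.*

*Proof.* The largest eigenvalue of $M(A^0)$ lies in $[1,11]$. The constant vector gives $m\le(N+1)/n\lesssim\ell^{-2}$. It remains to bound $m$ from below.

Fix a vector $\psi$ and a half-link with root $o$. Let $\mathcal E_{\rm tree}$ and $\mathcal E_s$ be the sums of $\langle b_f,\psi\rangle^2$ over the tree and over stage $s$. By biregularity and Minkowski's inequality, the root mean square of $\psi$ changes from one layer to the next by at most the root mean square of $\langle b_f,\psi\rangle$ over the edges between them. By Cauchy–Schwarz, it is at most $u=|\psi_o|+\sqrt{\mathcal E_{\rm tree}}$ on each layer of the tree, and at most $u+\sum_{s'\le s}\sqrt{2^{s'}\mathcal E_{s'}}$ on each layer of stage $s$.

Stage $s$ adds at most $\ell^22^{-s}$ nodes. The sum of $\psi_v^2$ over the half-link is therefore at most

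$$2\ell u^2+\ell^2\sum_s\Big(2^{-s/2}u+\sum_{s'\le s}2^{-(s-s')/2}\sqrt{\mathcal E_{s'}}\Big)^2\lesssim\ell^2\Big(\psi_o^2+\mathcal E_{\rm tree}+\sum_s\mathcal E_s\Big),$$

by Young's convolution inequality. Each root $o$ is either a training node or adjacent to its own training leaf $o'$. In the latter case, $\psi_o^2\le2(\psi_o-\psi_{o'})^2+2\psi_{o'}^2$. Summing over half-links and leaves gives $\|\psi\|^2\lesssim\ell^2\psi^\top M(A^0)\psi$. The last claims follow from $K=3/\mu+m$ and $C_0=9\sqrt{N+1}/m^2$. □

### 5.2 The dynamics

**Lemma 5.3.** *For any step size, all link edges keep weight $1$, the weights of the teeth never increase, and (14) holds. If $p\ge0$ and teeth $0,\dots,p-1$ have weight $a$, then for $p\le j<N$ the hypergradient of tooth $j$ is at least $(3\varrho)^{-2(j-p)}/(32\varrho N)$.*

*Proof.* Suppose that the links have unit weights and the teeth have weights $w_j\in[a,1]$. Let $G=M^{-1}\mathbf 1_{v_0}$. This vector is nonnegative, because $M$ is positive definite with nonpositive off-diagonal entries. Write $G_j$ and $Y_j$ for the values at $v_j$.

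Eliminating all other nodes leaves the matrix $\mathcal M=\varrho^{-1}L_{\rm path}+\operatorname{diag}(\chi)$. Here $L_{\rm path}$ is the Laplacian of the path on $\{0,\dots,N\}$, $\chi_j=w_j/(1+w_j)$ for $j<N$, and $\chi_N=1$. The reduced equations are

$$\mathcal M(G_j)_j=\mathbf 1_0,\qquad\mathcal M(Y_j)_j=(\chi_j\,j/N)_j+\mathbf 1_N/(\varrho N).$$

Since $L_{\rm path}(j/N)_j=(\mathbf 1_N-\mathbf 1_0)/N$, they imply

$$Y_j=\frac jN+\frac{G_j}{\varrho N}. \tag{15}$$

The currents $I_j=(G_j-G_{j+1})/\varrho$ satisfy

$$I_j=1-\sum_{i\le j}\chi_iG_i=\sum_{i>j}\chi_iG_i\in[0,1].$$

In particular $G_N\le1$, $G_j\le2\varrho N$ and $0\le Y_0\le2$. Also $Y_{j+1}-Y_j=(1-I_j)/N\ge0$.

By (5), $g_f=2(3-Y_0)\langle b_f,G\rangle\langle b_f,Y\rangle$. Within a link, $G$ and $Y$ are affine functions of the same unit potential, with slopes $G_{j+1}-G_j\le0$ and $Y_{j+1}-Y_j\ge0$. Thus $g_f\le0$ on link edges, and the projection holds them at $1$. On tooth $j$, (15) gives

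$$g_f=\frac{2(3-Y_0)\,G_j^2}{\varrho N(1+w_j)^2}\ge\frac{G_j^2}{2\varrho N}. \tag{16}$$

The first two claims follow by induction on the iterations.

Now suppose that the first $p$ teeth have weight $a$, and set $I_{-1}=1$. Then $I_{p-1}\ge1-2a\varrho N^2=1/2$. For $j<N$ we have $I_{j-1}=\chi_jG_j+I_j\le2G_j$. This gives $G_p\ge1/4$ and, for $j\ge1$, $G_{j-1}=G_j+\varrho I_{j-1}\le3\varrho G_j$. Together with (16), these prove the lower bound.

Finally, $Y_0=\mathbf 1_{v_0}^\top M^{-1}\mathbf 1_{v_0}/(\varrho N)$ is convex in $w$, since $M$ is affine in $w$. Denote the next iterate by primes. The projection inequality and convexity give

$$\frac{\|w'-w\|^2}{\eta}\le2(3-Y_0)\langle\nabla_wY_0,w'-w\rangle\le2(3-Y_0)(Y_0'-Y_0).$$

So $Y_0'\ge Y_0$, and the right side is at most $2(6-Y_0-Y_0')(Y_0'-Y_0)=2(F_{out}-F_{out}')$. This is (14). □

### 5.3 Proof of Theorem 5.1

Let $e$ be the last tooth. It has $q=0$ and $k=2(N-1)(h+J\ell)$, so $\sqrt\mu\,k\asymp NJ$ by Lemma 5.2.

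For (i), take $J=1$, so that $\varrho\le4$. At each iteration, the first tooth above $a$ either reaches $a$ or loses at least $1/(128N)$. All teeth have weight $a$ after $128N^2$ iterations.

For (ii), take $J=h$, $N=W\tau$ and $\eta=32\varrho N(3\varrho)^{2W}$. By Lemma 5.3 and induction, the first $tW$ teeth have weight $a$ after $t\le\tau$ iterations. The weights are monotone and lie in $[0,1]$, so $\sum_t\|x^{t+1}-x^t\|^2\le N$. The length is therefore at most $\sqrt{\tau N}=\tau\sqrt W$.

The run is $H$-driven with $H=\eta\tau$. Since $\varrho\asymp2^h$ and $\tau\le2^{Wh}$, we get $\Gamma\asymp Wh$. Hence

$$\Lambda\sqrt{\beta\Gamma}\asymp\Gamma+\Lambda\sqrt{\beta\Gamma}\asymp\tau Wh\asymp\sqrt\mu\,k .$$

The weight of $e$ falls from $1$ to below $1/2$ within $\tau$ steps. So at some iteration with $x_e^t\ge1/2$,

$$|g_e(A^t)|\ge\frac1{2\eta\tau}\ge C_0\exp(-C'Wh)$$

for an absolute constant $C'$. Choose $\tau_0$ so large that $C'Wh\le\sqrt\mu\,k/2$, and $c$ so small that $c(\Gamma+\Lambda\sqrt{\beta\Gamma})\le\sqrt\mu\,k/2$. Both claims follow. □

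## 6 Conclusion

With Laplacian regularization, the initial graph controls hypergradient scarcity for the entire outer optimization, even when training destroys its conditioning. Training can push the supervision outward, but only by a distance governed by the length of the trajectory. We determined this distance up to a constant factor in the worst case. For gradient descent, the least training time in which an edge $k$ hops from $V_{out}$ can change substantially is quadratic in $k$, up to logarithms.

Three questions remain. With unit steps, our upper and lower bounds differ by logarithmic factors. The edges reached in our examples are far from $V_{out}$ but touch $V_{tr}$, and edges far from $V_{tr}$ might be reached more slowly. Finally, our proof does not cover the cross-entropy loss.

## References

[1] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone. On local computation for optimization in multi-agent systems. *arXiv:2002.12313*, 2020.

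[2] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[3] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

[4] B. Fatemi, L. El Asri, and S. M. Kazemi. SLAPS: Self-supervision improves structure learning for graph neural networks. In *NeurIPS*, 2021.

[5] L. Franceschi, M. Niepert, M. Pontil, and X. He. Learning discrete structures for graph neural networks. In *ICML*, 2019.

[6] H. Ghanem, S. Vaiter, and N. Keriven. Gradient scarcity with bilevel optimization for graph learning. Theorem numbering follows the short version. Full version: *arXiv:2303.13964*, 2023. See also Gradient scarcity in graph learning with bilevel optimization, *TMLR*, 2024.

[7] M. Ibrahim. Sequential learning and catastrophic forgetting in differentiable resistor networks. *arXiv:2605.01383*, 2026.

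[8] M. Kim and B. Jang. Bilevel graph structure learning, revisited: Inner-channel origins of the reported gain. *arXiv:2605.07577*, 2026.

[9] D. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

[10] E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. *Comm. Math. Phys.*, 28, 1972.

[11] C. Ortner, J. Thomas, and H. Chen. Locality of interatomic forces in tight binding models for insulators. *arXiv:1906.11740*, 2019.

[12] P. Rebeschini and S. Tatikonda. Locality in network optimization. *arXiv:1509.06246*, 2015.

[13] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *arXiv:2101.03067*, 2021.
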